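# Listing Is Conditionally Optimal for Sampling and Counting 2-CNF Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of sampling depends on the number of solutions when calls to a constraint solver are essentially free. SearchTreeSampler samples a 2-CNF formula with $n$ variables and at most $k$ solutions in time $k\cdot\mathrm{poly}(n)$, by listing all of them. We ask whether any method can lower the exponent of $k$. We show that time $k^\alpha\,\mathrm{poly}(n)$ with $\alpha<1$ would decide satisfiability in time $2^{(\alpha+\varepsilon)\nu}$ for CNF formulas with $\nu$ variables and $\nu^{2-\delta}$ clauses of unrestricted width, and for general formulas of size $\nu^{3/2-\delta}$. The same holds if the samples have only inverse-polynomial overlap with the uniform distribution, or if we only estimate the logarithm of the model count within a constant factor. The proof encodes a satisfiability problem in a graph that has a large gap in its clique number and hardly more cliques than the problem has assignments.

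## 1 Introduction

Finding one solution of a formula is often far easier than drawing a uniformly random one, and much work on sampling tries to convert the first ability into the second. Ermon, Gomes and Selman [1] do so with SearchTreeSampler. It descends the search tree level by level, keeps $k$ partial assignments, and asks a solver how they can be extended. Their Theorem 2 concerns 2-CNF formulas, for which solver calls take polynomial time. If there are at most $k$ solutions, the samples are exactly uniform and the time is $k\cdot\mathrm{poly}(n)$. In this case the algorithm discards nothing and lists every solution.

Listing looks wasteful when one sample is wanted, and the experiments in [1] succeed with $k$ well below the number of solutions. Some dependence on $k$ is expected, since approximately counting 2-CNF solutions is NP-hard [2]. But NP-hardness leaves room for time $\sqrt k\cdot\mathrm{poly}(n)$, or $k^{0.01}\mathrm{poly}(n)$, especially for a sampler that reads the formula directly.

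In this paper, we give a reduction that preserves the exponent. Sampling in time $k^\alpha\mathrm{poly}(n)$ decides satisfiability in time about $2^{\alpha\nu}$, for CNF formulas with $\nu$ variables and subquadratically many clauses of any width. Unless exhaustive search can be improved exponentially on those formulas, Theorem 2 of [1] therefore has the optimal exponent among all algorithms. The conclusion also holds for very poor samples and very coarse model counts. The reduction is unconditional, but the resulting lower bound depends on this hypothesis.

The difficulty is to keep the number of solutions small. In a monotone 2-CNF encoding, every consistent fragment of an encoded proof is a solution. We need *all* fragments together to number only $2^{\nu+o(\nu)}$. We achieve this by arranging the assignment as a matrix and attaching a combination of its rows and a combination of its columns to each fragment. Pairwise checks then force any large collection of fragments to describe a single matrix.

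## 2 Problem Definition

Let $F$ be a formula with $n$ variables and $Z$ solutions. We call $F$ a *conflict formula* if all its clauses have the form $\neg u\vee\neg v$. Its solutions are the cliques, including the empty one, of the graph that joins non-conflicting variables. A partial assignment extends to a solution exactly when it violates no clause, so a solver has nothing to search for.

We consider two tasks, each given a conflict formula $F$ and an integer $k\ge2$.

- **Weak sampling.** For a fixed $c>0$, and promised that $Z\le k$, output an assignment whose distribution is within total variation distance $1-n^{-c}$ of uniform on the solutions.
- **Weak counting.** For a fixed $C>1$, distinguish $Z\le k$ from $Z\ge k^C$ with probability at least $2/3$.

A task *has exponent $\alpha$* if, for some $c$ or $C$, a randomized algorithm performs it in expected time $k^\alpha n^{O(1)}$ on inputs meeting the promise. SearchTreeSampler with population $k+1$ shows that both tasks have exponent 1.

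Our reductions pass through the following problem.

**Definition 1.** A *parity system* $\psi$ has $m\ge1$ constraints on $x\in\mathbb F_2^\nu$. Constraint $j$ consists of linear forms $\lambda_{j,1},\dots,\lambda_{j,r}$ and a truth table $f_j:\{0,1\}^r\to\{0,1\}$. It is violated when $f_j(\lambda_{j,1}(x),\dots,\lambda_{j,r}(x))=1$. The system is *$\delta$-small* if $mr^2\le\nu^{2-\delta}$.

A $\delta$-small system has $r\le\nu^{1-\delta/2}$, so its truth tables have size $2^{o(\nu)}$. Throughout, $\nu$ is sufficiently large and the constants $\delta,q,d,\beta$ are fixed.

## 3 Background on Sampling and Its Hardness

### 3.1 SearchTreeSampler

SearchTreeSampler itself can require $k=\Omega(Z)$. Take two groups of $w$ variables, with all pairs from different groups in conflict, and branch on the first group first. By symmetry, the all-false assignment to that group is retained with probability at most $k/2^w$. Yet it leads to $2^w$ of the $2^{w+1}-1$ solutions. This example is easily handled by splitting the formula into two cases. Our instances must resist every such remedy.

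### 3.2 Exponential-Time Bounds

Earlier algorithms use other parameters. Cardinal, Nummenpalo and Welzl [3] sample 2-CNF solutions in expected time $O^*((2^n/Z)^{0.617})$. Clinch et al. [4] count them approximately in time $O^*(1.2373^n)$. These bounds beat listing only when $Z$ is exponential in $n$. Lower bounds of the form $2^{\Omega(n)}$ were derived from the Exponential Time Hypothesis (ETH) for exact counting [5], and from its gap version for approximate counting and sampling [6].

Algorithms announced in 2026 count the solutions of fixed-width CNF formulas in time $2^{o(\nu)}$; see the accounts in [7, 8]. We therefore use neither ETH nor its strong fixed-width form. We start from formulas of superlinear size, for which the usual translation to fixed width adds superlinearly many variables. We know of no $2^{(1-\varepsilon)\nu}$-time algorithm for CNF formulas with $\nu^{1.99}$ arbitrary clauses, or for general formulas of size $\nu^{1.49}$. Hardness of either class suffices for our lower bound.

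### 3.3 Gap Reductions for Cliques

Feige et al. [9] turn a proof system into a graph whose vertices are accepting local views. Lin [10] obtained a constant gap for parameterized clique using linear views, and Chen et al. [11] simplified the construction. These are the closest earlier reductions. They control the size of the largest clique, whereas we must also control the total number of cliques.

Our test adapts the Merlin–Arthur protocol of Aaronson and Wigderson [12], which Abboud, Rubinstein and Williams [13] brought to fine-grained hardness. It also uses the unique-neighbor argument for expander codes [14]. The row and column check is the one used in key distribution and verifiable secret sharing [15, 16]. Replacing vertices by many copies to favor large cliques is standard [2].

## 4 Testing Constraints Through Short Sketches

We first replace the constraints by checks that each read few parities, in such a way that a non-solution fails most checks.

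### 4.1 A Two-Part Testing Strategy

**Definition 2.** A *sketch test* has $P$ positions, a set $\mathcal H$ of hints, a linear map $\sigma_z:\mathbb F_2^\nu\to\mathbb F_2^t$ for each position $z$, and a rule that accepts or rejects each triple $(h,z,y)$ with $y\in\mathbb F_2^t$. The pair $(h,x)$ *passes* at $z$ if the rule accepts $(h,z,\sigma_z(x))$. The test is *$q$-sound* for $\psi$ if:

- every solution passes at all positions with some hint;
- every non-solution passes at no more than $P/q$ positions with any hint.

Spot checks will catch assignments that violate many constraints, and an algebraic check will catch those that violate few.

Let $\psi$ be $\delta$-small and put $R=\lceil\nu^{1-\delta/4}/r\rceil$. Add fewer than $R$ constraints that are never violated, so that $m=RT$ for an integer $T$. Draw $\Delta=\lceil\log_2(4m\nu^2)\rceil$ independent uniform partitions of the constraints into $R$ *buckets* of size $T$. There are $D=\Delta R$ buckets in all. Set
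$$P=q(r+1)D,\qquad b=\lceil\log_2P\rceil,\qquad K=\mathbb F_{2^b}.$$
Label the buckets by distinct elements of $K$, and likewise the positions.

Let $j(a,i)$ be the $i$-th constraint of bucket $a$. Let $e_a(z)$ be the polynomial of degree less than $D$ that equals 1 at $a$ and 0 at the other bucket labels. Let $\tilde f_j$ be the multilinear extension of $f_j$ over $K$. Define
$$L_{i,l}(z;x)=\sum_a e_a(z)\,\lambda_{j(a,i),l}(x),$$
$$h_x(z)=\sum_{i=1}^T\sum_a e_a(z)\,\tilde f_{j(a,i)}\big(L_{i,1}(z;x),\dots,L_{i,r}(z;x)\big).$$
Then $h_x$ has degree less than $(r+1)D$. At a bucket label $a$, its value is the parity of the number of constraints in that bucket violated by $x$.

The hints are the polynomials over $K$ of degree less than $(r+1)D$ that vanish at every bucket label. For each position we also draw $J=16Tq\lceil3\nu/P\rceil$ constraints, independently and uniformly, as its spot checks.

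> **Algorithm 1.** Check$(h,z,x)$
>
> 1. Read $L_{i,l}(z;x)$ for all $i\le T$ and $l\le r$.
> 2. Read the $r$ parities of each spot check of $z$.
> 3. Accept if $h(z)=h_x(z)$ and no spot check is violated.

The values read in steps 1 and 2 are $\mathbb F_2$-linear in $x$, and they form $\sigma_z(x)$. Step 3 depends on $x$ only through these values and takes time $2^{o(\nu)}$.

### 4.2 Analysis

**Theorem 1.** *The test is $q$-sound with probability at least $1-\nu^{-2}$. It has $P\ge\nu^{1-\delta/4}$, and each of $P$, $t$ and $\log_2|\mathcal H|$ is $O(\nu^{1-\delta/5})$.*

*Proof.* We have $\nu^{1-\delta/4}\le rR\le2\nu^{1-\delta/4}$, while $\Delta$ and $b$ are $O(\log\nu)$. This gives the bounds on $P$ and on $\log_2|\mathcal H|\le b(r+1)D$. Smallness gives $Tr\le\nu^{1-3\delta/4}+r\le2\nu^{1-\delta/2}$. Hence
$$t=Trb+Jr=O(Tr\,\nu^{\delta/4})=O(\nu^{1-\delta/4}).$$

If $x$ is a solution, then $h_x$ is a hint and $(h_x,x)$ passes everywhere.

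Suppose $x$ violates between 1 and $R/16$ constraints. By Lemma 1, except with probability $\nu^{-2}/2$, every such $x$ has a bucket $a$ with $h_x(a)=1$. Then $h_x$ differs from every hint, so it agrees with any hint at fewer than $(r+1)D=P/q$ positions.

Suppose instead that $x$ violates more than $R/16$ constraints. It passes the spot checks of one position with probability at most $e^{-J/(16T)}$. It passes those of more than $P/q$ positions with probability at most
$$2^Pe^{-JP/(16Tq)}\le2^Pe^{-3\nu}.$$
A union bound over $x$ adds at most $2^{-\nu}$ to the failure probability. □

**Lemma 1.** *With probability at least $1-\nu^{-2}/2$, every nonempty set of at most $R/16$ constraints meets some bucket in exactly one element.*

*Proof.* Fix a set of size $s\le R/16$ and one partition, and place the $s$ elements one at a time. Each lands in an already occupied bucket with conditional probability at most $s/R$. If no bucket receives exactly one element, this happens at least $s/2$ times. The probability of that is at most $2^s(s/R)^{s/2}\le2^{-s}$. Over all partitions and sets, the failure probability is at most $\sum_{s\ge1}m^s2^{-s\Delta}\le\nu^{-2}/2$. □

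## 5 A Challenging Sample Space

We now enforce, using only pairwise conflicts, that the sketches at different positions come from the same assignment.

### 5.1 Rows, Columns and Sketches

Fix an integer $d\ge2$ and let $W=K^{\lceil\nu/(d^2b)\rceil}$. After adding $O(\log\nu)$ unused bits, we identify assignments linearly with $d\times d$ matrices $Q$ whose entries lie in $W$. There are $|W|^{d^2}=2^{\nu+O(\log\nu)}$ such matrices.

Every $\mathbb F_2$-linear form on $W$ can be written as $y\mapsto\mathrm{Tr}\langle w,y\rangle$ with $w\in W$, where $\mathrm{Tr}:K\to\mathbb F_2$ is the trace. Each bit of $\sigma_z(Q)$ is therefore a sum
$$\sum_{i,j}\mathrm{Tr}\langle w_{ij},Q_{ij}\rangle. \tag{1}$$
Let $\phi_z:W\to K^{td^2}$ be the $K$-linear map that lists the inner products with all $td^2$ vectors $w_{ij}$ occurring in these sums. We apply $\phi_z$ entrywise to vectors and matrices.

By (1), $\sigma_z(Q)$ can be read off from $\phi_z(Q)$. The same formula reads a sketch from any $d\times d$ matrix $S$ with entries in $K^{td^2}$. There are only $2^{btd^4}=2^{o(\nu)}$ such matrices $S$.

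For a position $z$, let $g_z=(1,z,\dots,z^{d-1})^\top$. Any $d$ of these vectors are linearly independent. A *claim* is a tuple $(h,z,A,B,S)$ consisting of a hint, a position, a column $A\in W^d$, a row $B\in W^d$, and a matrix $S$ as above. It is *honest for $Q$* if
$$A=Qg_z,\qquad B=g_z^\top Q,\qquad S=\phi_z(Q).$$
It *agrees with* a claim $(h',z',A',B',S')$ if
$$h=h',\qquad Bg_{z'}=g_z^\top A',\qquad Sg_{z'}=\phi_z(A'). \tag{2}$$
Claims that have the same hint and are honest for the same $Q$ agree, by $K$-linearity.

Define a graph $\mathcal G$ as follows. Its vertices are the claims that agree with themselves and for which the test accepts $h$, $z$ and the sketch read from $S$. Two vertices are adjacent if their positions differ and each agrees with the other.

Finally, fix $\beta>0$ and put $\ell=\lceil\beta\nu/P\rceil$. The formula $F$ has $\ell$ variables for each vertex. Two variables conflict if they belong to distinct nonadjacent vertices. The true variables of a solution thus occupy a clique, and a clique with $s$ vertices accounts for exactly $(2^\ell-1)^s$ solutions. A solution is *heavy* if its clique has more than $P/q$ vertices, and *light* otherwise.

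### 5.2 Analysis

**Theorem 2.** *Given a $\delta$-small system $\psi$, the construction takes time at most $2^{5\nu/d}$ and produces a conflict formula $F$ with $n\le2^{3\nu/d}$ variables. With probability at least $1-\nu^{-2}$:*

1. *$F$ has at most $2^{(1+\beta/q+o(1))\nu}$ light solutions.*
2. *If $\psi$ has no solution, $F$ has no heavy solution.*
3. *If $\psi$ has exactly one solution, $F$ has $2^{(\beta+o(1))\nu}$ heavy solutions.*

*Proof.* There are $|W|^{2d}2^{o(\nu)}=2^{2\nu/d+o(\nu)}$ claims, and each claim or pair is checked in time $2^{o(\nu)}$. This gives the size and time bounds. Assume from now on that the test is $q$-sound. Note that $\ell P=\beta\nu+o(\nu)$.

By Lemma 2(b), there are at most $2^{\nu+o(\nu)}$ cliques. A clique with at most $P/q$ vertices accounts for at most $2^{\ell P/q}$ solutions. This proves part 1.

Consider a clique with more than $P/q$ vertices. Since $P/q\ge d$, Lemma 2(a) makes all its vertices honest for one matrix $Q$. They share a hint, with which $Q$ passes at more than $P/q$ positions. By soundness, $Q$ encodes a solution of $\psi$. This proves part 2.

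If $\psi$ has one solution, then $\mathrm{poly}(\nu)$ matrices encode it. A clique with more than $P/q$ vertices is determined by one of these matrices, a hint and a set of positions. So there are $2^{o(\nu)}$ such cliques, each accounting for at most $2^{\ell P}$ solutions. Conversely, the solution and its hint give a clique with $P$ vertices. It accounts for at least $2^{(\ell-1)P}=2^{\beta\nu-o(\nu)}$ solutions. □

**Lemma 2.** *(a) In a clique of $\mathcal G$ with at least $d$ vertices, all vertices are honest for one matrix $Q$. (b) The graph $\mathcal G$ has at most $2^{\nu+o(\nu)}$ cliques.*

*Proof.* Index the vertices of a clique by their positions. Equations (2) hold for every ordered pair of them, including a vertex paired with itself.

(a) Choose $d$ of the positions, $z_1,\dots,z_d$. Since the $g_{z_i}$ form a basis, there is a unique $Q$ with $Qg_{z_i}=A_{z_i}$ for all $i$. For any position $z$ of the clique, (2) gives
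$$B_zg_{z_i}=g_z^\top Qg_{z_i},\qquad S_zg_{z_i}=\phi_z(Q)g_{z_i}\qquad(i=1,\dots,d).$$
Hence $B_z=g_z^\top Q$ and $S_z=\phi_z(Q)$. Applying (2) in the other direction gives
$$g_{z_i}^\top A_z=B_{z_i}g_z=g_{z_i}^\top Qg_z\qquad(i=1,\dots,d),$$
so $A_z=Qg_z$.

(b) There are at most $|\mathcal H|2^P=2^{o(\nu)}$ choices for the hint and the set of positions. Fix these, and let $s$ be the number of positions. If $s\ge d$, part (a) leaves at most $|W|^{d^2}$ cliques.

If $s<d$, there are $2^{o(\nu)}$ choices for the matrices $S_z$ and $|W|^{ds}$ for the columns $A_z$. Each row $B_z$ then satisfies $s$ independent linear equations from (2), which leave $|W|^{d-s}$ choices for it. The rows and columns together have at most
$$|W|^{ds+s(d-s)}=|W|^{d^2-(d-s)^2}\le|W|^{d^2}$$
choices. □

## 6 Consequences for Sampling and Model Counting

### 6.1 The Exponent of Listing

**Theorem 3.** *Suppose weak sampling or weak counting has exponent $\alpha\in[0,1)$. Then for all $\delta,\varepsilon\in(0,1)$, satisfiability can be decided with bounded error in time $O(2^{(\alpha+\varepsilon)\nu})$ for:*

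1. *CNF formulas with $\nu$ variables and at most $\nu^{2-\delta}$ clauses of any width;*
2. *formulas with $\nu$ variables, arbitrary binary gates and at most $\nu^{3/2-\delta}$ leaves.*

*Proof.* We give a procedure for $(\delta/2)$-small systems that always stops within time $2^{(\alpha+\varepsilon/2)\nu}$. It accepts with probability $O(\nu^{-2})$ when there is no solution, and with probability at least $1/2$ when there is exactly one. Repeating the conversion of Lemma 3 and this procedure $O(\nu)$ times, and accepting if any repetition accepts, proves the theorem.

Put $\eta=\varepsilon/10$. In both cases below we apply Theorem 2 with an integer $q\ge2\beta/\eta$, and assume that its three conclusions hold. There are then at most $2^{(1+\eta/2+o(1))\nu}$ light solutions. We take $d$ large enough that the construction time and all factors polynomial in $n$ are at most $2^{\eta\nu}$.

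*Sampling.* Take $\beta=1+2\eta$ and $k=2^{\lceil(1+3\eta)\nu\rceil}$. Suppose the system has one solution. Then $Z\le k$, and light solutions form a fraction at most $2^{-\eta\nu}\le n^{-c}/2$ of all solutions. The sampler therefore returns a heavy solution with probability at least $n^{-c}/2$.

Stop each run after $4n^c$ times its expected-time bound. By Markov's inequality, a run still returns a heavy solution with probability at least $n^{-c}/4$. Make $\lceil8n^c\rceil$ runs, and accept if one returns a heavy solution. This happens with probability at least $1-e^{-2}$. If the system has no solution, it never happens.

*Counting.* Take $\beta=3C$ and $k=2^{\lceil(1+\eta)\nu\rceil}$. With no solution, $Z\le k$. With one solution, $Z\ge2^{(3C-o(1))\nu}\ge k^C$. Stop each run after 100 times its expected-time bound, so that it errs with probability at most $1/3+1/100$. The majority of $O(\log\nu)$ runs errs with probability at most $\nu^{-2}$.

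In both cases the time is $O(2^{(\alpha+4\eta)\nu})$. □

**Lemma 3.** *A formula of either kind in Theorem 3 can be converted, in randomized time $2^{o(\nu)}$, into a $(\delta/2)$-small parity system on $\nu+o(\nu)$ variables. If the formula is unsatisfiable, the system has no solution. Otherwise it has exactly one with probability $\Omega(1/\nu)$.*

*Proof.* For a CNF formula with $m$ clauses, we use Razborov's approximation of a disjunction [17]. For each clause, draw $r=\lceil\log_2 4m\rceil$ uniform subsets of its literals. Require that one of them contain an odd number of true literals. This constraint implies the clause. A fixed satisfying assignment violates some new constraint with probability at most $m2^{-r}\le1/4$.

For a general formula, put $w=\lceil\sqrt\nu\rceil$. While at least $w$ leaves remain, take a lowest gate with at least $w$ leaves below it. It has fewer than $2w$. Replace it by a new variable, constrained to equal the removed subformula. Finally, require the remaining formula to be true. Each step removes at least $w-1$ leaves, so we obtain $O(\nu^{1-\delta})$ new variables and constraints, with $r=2w$.

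In both cases $mr^2=O(\nu^{2-\delta}\log^2\nu)$ and $r=O(\sqrt\nu)$. We now use the isolation lemma [18]: adding a uniformly random number, between 2 and $N+1$, of uniformly random affine equations reduces any nonempty subset of $\mathbb F_2^N$ to one point with probability $\Omega(1/N)$. Pack $r$ of these equations into each new constraint. This increases $mr^2$ by $O(\nu r+r^2)=O(\nu^{3/2})$, so the system is $(\delta/2)$-small. □

**Remark.** The conclusion of Theorem 3 also follows if $\log Z$ can be estimated within a constant factor in expected time $Z^\alpha n^{O(1)}$. After amplification and rescaling, such an algorithm returns $\hat Z\in[Z,Z^C]$ with probability $9/10$. Answer "large" if $\hat Z>k^C$, or if the run exceeds ten times its time bound for $k$ solutions. This distinguishes $Z\le k$ from $Z\ge k^{C+1}$ with error at most $1/5$.

### 6.2 Other Constraint Types

Let $\Gamma$ be a finite set of Boolean relations. A $\Gamma$-formula is a conjunction of these relations applied to variables and constants. A relation is *affine* if it is closed under the coordinatewise operation $a\oplus b\oplus c$. It is *implicational* if it is closed under both coordinatewise $\wedge$ and $\vee$.

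**Corollary 1.** *If $\Gamma$ contains a non-affine relation and a non-implicational relation, Theorem 3 holds with $\Gamma$-formulas in place of conflict formulas.*

*Proof.* It suffices to express $\neg u\vee\neg v$, or $u\vee v$, with uniquely determined auxiliary variables. This preserves $Z$ and increases $n$ polynomially. The gadgets are of the kind used in [19].

Take two tuples of a relation whose join or meet is outside it. Substitute constants where they agree, and $u$ or $v$ where they differ, according to which tuple has the 1. The result contains $01$ and $10$ and misses $11$ or $00$. We are done unless it is $u\ne v$. In that case negated variables are available, so any binary relation with exactly three tuples suffices.

Take $a,b,c$ in a relation that misses $a\oplus b\oplus c$. In coordinate $i$, substitute $a_i$, $a_i\oplus u$, $a_i\oplus v$ or $a_i\oplus w$, according as neither, only $b$, only $c$, or both differ from $a$ there. The resulting relation on $(u,v,w)$ contains $000,101,011$ and misses $110$. If it has no other tuple, it expresses $\neg u\vee\neg v$ with $w$ determined. Otherwise one of the following restrictions has exactly three tuples.

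- If exactly one of $001,111$ is present, set $w=1$.
- If both are present, set $u=v$.
- If neither is present, set $v=0$ when $100$ is present, and $u=0$ otherwise. □

## 7 Conclusions

We showed that a sampler or coarse model counter for 2-CNF formulas that saves any fixed power of $k$ over listing would give an exponential saving over exhaustive search, for CNF formulas with subquadratically many wide clauses. Under the hypothesis that no such saving exists, the guarantee of SearchTreeSampler has the optimal exponent. No change of variable ordering, proposal distribution or solver can lower it in the worst case.

The result has three limits. First, it does not reach CNF formulas of arbitrary polynomial size, because in Theorem 1 the product of the hint and sketch lengths is at least $mr^2$. Second, the hard instances have $k$ equal to a large fixed power of the bound on $n$. This is the range in which Theorem 2 of [1] gives polynomial time, and we prove nothing for $Z=2^{\Omega(n)}$. Third, Corollary 1 makes no claim about implicational constraints, whose counting problem is tied to bipartite independent sets [8]. The only other constraints it excludes are affine, and these can be sampled by Gaussian elimination.
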